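\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bB}{\mathbb B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cstar}{C^\star}
\newcommand{\kg}{\kappa_{\mathrm{genie}}}
\newcommand{\kb}{\kappa_{\mathrm{bulk}}}
\newcommand{\kd}{\kappa_{\mathrm{drop}}}

\title{Sharp exact recovery threshold for a sublinear community\\ in Euclidean random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
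\maketitle

\begin{abstract}
This paper studies the geometric planted clique, planted dense subgraph, and submatrix localization problems, in which only pairs of nearby vertices are observed. Gaudio and Guan found the exact recovery threshold when the hidden community contains a constant fraction of the $N$ vertices. We find the sharp thresholds for exact and almost exact recovery for every community size $N^{c+o(1)}$, $0<c\le1$, in every dimension, and for all fixed observation distributions with finite Kullback--Leibler divergence. Without geometry, exact recovery is possible once almost exact recovery is possible and the genie-aided estimator succeeds. We prove that this principle holds in dimensions $d\ge3$ and fails in dimensions one and two. The additional obstruction is a \emph{droplet}: a group of logarithmically many community members whose joint removal increases the posterior probability. Our two-phase algorithm attains the threshold in quasi-polynomial time, and in polynomial time if the community has density $\exp(-O(\sqrt{\log N}))$. For $c<1/2$, the planted clique conjecture rules out polynomial-time recovery of the geometric dense subgraph.
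\end{abstract}

\section{Introduction}

The planted clique, planted dense subgraph (PDS), and submatrix localization (SL) problems ask for a hidden set $\cstar$ among $N$ vertices. The data are independent pairwise observations, with law $P$ inside $\cstar$ and law $Q$ elsewhere. These problems are studied mainly for $|\cstar|=o(N)$, where their statistical and computational limits are believed to separate. Under regularity assumptions, Hajek, Wu, and Xu \cite{HWX} showed that two conditions determine the statistical limits. The \emph{bulk condition} $|\cstar|\,D_{\mathrm{KL}}(P\|Q)>2\log(N/|\cstar|)$ governs almost exact recovery. Exact recovery also requires the \emph{genie condition}, which says that every vertex can be labeled correctly given the labels of all the others.

Spatial versions of these problems model networks in which only nearby vertices interact. Following the introduction of the Geometric Stochastic Block Model \cite{ABS}, sharp exact recovery thresholds were obtained in \cite{GNW} and, for the more general Geometric Hidden Community Model (GHCM), in \cite{GGNW}. The algorithm of \cite{GGNW} needs a distinctness assumption that excludes PDS and SL. Gaudio and Guan \cite{GG} removed it for two communities. Other work allows the observations to depend on distance \cite{AKL,GJ} and weakens the distinctness assumption for several communities \cite{HOS}. All of these results keep the community proportions constant. The bulk condition then plays no role, and the threshold for geometric PDS and SL is the genie condition alone.

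In this paper, we determine the thresholds for geometric PDS and SL at every polynomial community size. The answer depends on the dimension. For $d\ge3$, the threshold is given by local forms of the bulk and genie conditions. For $d\le2$, both conditions can hold while exact recovery is impossible, and the threshold involves a variational problem that describes collective errors.

\section{Model and Main Results}

We begin with the two-community GHCM of \cite{GGNW,GG}, in which we let the intensity and the prior depend on $n$.

\begin{definition}[GHCM with one hidden community]
Fix $d\ge1$ and distributions $P,Q$. The vertex set $V$ is a Poisson process of intensity $\lambda$ on the $d$-dimensional cubic torus of volume $n$. Each vertex independently belongs to $\cstar$ with probability $\pi_1=1-\pi_2$. Distinct vertices $u,v$ are \emph{visible}, written $u\sim v$, if their distance is at most $(\log n)^{1/d}$. We observe $V$ and, for each visible pair, a conditionally independent variable $Y_{uv}$. Its law is $P$ if $u,v\in\cstar$ and $Q$ otherwise.
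\end{definition}

Let $\nu_d$ be the volume of the unit ball. Throughout, $\kappa>0$ and $a\ge0$ are constants, and
\[
\pi_1\lambda\nu_d=\kappa,\qquad \ell:=\log(\pi_2/\pi_1)=(a+o(1))\log n,\qquad 0<D:=D_{\mathrm{KL}}(P\|Q)<\infty .
\]
Thus a vertex sees $K:=\kappa\log n$ members of $\cstar$ on average, and $\cstar$ contains $\Theta(n)$ of the $n^{1+a+o(1)}$ vertices. An estimator $\widehat C$ achieves \emph{exact recovery} if $\bP(\widehat C=\cstar)\to1$, and \emph{almost exact recovery} if $\E|\widehat C\triangle\cstar|=o(n)$.

Write $L=\log(dP/dQ)$ and $\phi(t)=\E_Pe^{-tL}$ for $t\in[0,1]$. The genie and bulk thresholds are
\[
\kg=\inf_{0<t<1}\frac{1+ta}{1-\phi(t)},\qquad \kb=\frac{2a}{D}.
\]
For constant $\lambda$ and $\pi_1$, the condition $\kappa>\kg$ is the Chernoff--Hellinger condition of \cite{GGNW}. In that case, \cite{GG} proved it sufficient for $d\ge2$, with a linear-time algorithm, when the observations are Gaussian or satisfy a likelihood-ratio bound.

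A third threshold comes from removing a set $T$ from $\cstar$. This raises the log-prior by $\ell|T|$. It lowers the log-likelihood by about $D\,e^\star(T)$, where $e^\star(T)$ counts the visible pairs in $\cstar$ with at least one endpoint in $T$. The removal is therefore favorable when $e^\star(T)/(K|T|)$ is below $a/(\kappa D)$. The next definition is the continuum form of this event, with $f$ and $g$ standing for the relative densities of $\cstar$ and $T$.

All spatial integrals are taken with respect to $m=\mathrm{Leb}/\nu_d$, so that the centered ball $\bB_r$ has measure $r^d$. Let $Wf(x)=\int_{x+\bB_1}f$ and $H(x)=1-x+x\log x$.

\begin{definition}[Droplet]
A \emph{profile} is a pair of bounded measurable functions $0\le g\le f$ on $\R^d$ such that $g$ and $f-1$ have bounded support. Set
\[
\cE(f,g)=\int(f-g/2)\,Wg,\qquad \cH(f)=\int H(f).
\]
For $\tau>0$, the profile is a \emph{$\tau$-droplet} if $\cE(f,g)<\tau\int g$. Let $J_d(\tau)$ be the infimum of $\cH(f)$ over $\tau$-droplets, let $J_d(0)=1$, and define
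\[
\kd=\inf\big\{\kappa>0:\ \kappa\,J_d\big(a/(\kappa D)\big)>1\big\}.
\]
\end{definition}

\begin{lemma}\label{lem:basic}
The function $J_d$ is nonincreasing, vanishes for $\tau>1/2$, and satisfies $H(2\tau)\le J_d(\tau)\le H(\tau)$ for $0\le\tau\le1/2$. In particular, $\kb\le\kd<\infty$.
\end{lemma}

Our main result identifies the exact recovery threshold.

\begin{theorem}\label{thm:exact}
Let $d\ge1$, $a\ge0$, and $\kappa_c=\max\{\kg,\kd\}$.
\begin{enumerate}
\item[(a)] If $\kappa>\kappa_c$, then Algorithm \ref{alg:full} achieves exact recovery. With high probability, it runs in time $n^{O(1)}\exp(O(\log^2(1/\pi_1)))$.
\item[(b)] If $\kappa<\kappa_c$, then $\bP(\widehat C=\cstar)\to0$ for every estimator.
\end{enumerate}
\end{theorem}

Almost exact recovery has an all-or-nothing transition at the same value of $\kappa$ in every dimension.

\begin{theorem}\label{thm:almost}
(a) If $\kappa>\kb$, then Algorithm \ref{alg:full} achieves almost exact recovery. (b) If $\kappa<\kb$, then $\E|\widehat C\triangle\cstar|\ge(1-o(1))\E|\cstar|$ for every estimator.
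\end{theorem}

The bound $J_d\le H$ comes from a single vertex with too few visible community members. The next theorem says that a larger droplet can be cheaper only when $d\le2$.

\begin{theorem}\label{thm:dim}
If $d\ge3$, then $J_d(\tau)=H(\tau)$ for all $\tau\in[0,1/2]$. In contrast,
\[
\lim_{\tau\uparrow1/2}J_1(\tau)=0\qquad\text{and}\qquad\lim_{\tau\uparrow1/2}J_2(\tau)\le\frac{8}{9\pi^2}<H(1/2).
\]
\end{theorem}

\begin{corollary}\label{cor}
If $d\ge3$, then $\kappa_c=\max\{\kg,\kb\}$. Suppose instead that $d=1$, or that $d=2$ and $a<9\pi^2D/16$. If $\kg\le\kb$, then $\kappa_c>\max\{\kg,\kb\}$.
\end{corollary}

For example, take the planted clique problem $P=\mathrm{Bern}(1)$, $Q=\mathrm{Bern}(1/2)$ with $a=3$, so that $|\cstar|=|V|^{1/4+o(1)}$. Here $\kg\le8<6/\log2=\kb$ and $9\pi^2D/16>3.8$. The threshold equals $6/\log2$ for every $d\ge3$ and is strictly larger in the plane. On the other hand, $a=0$ gives $\kd=1\le\kg$. Thus the threshold of \cite{GG} extends to $\pi_1=n^{-o(1)}$, to $d=1$, and to all $P,Q$ with $D<\infty$.

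The running time in Theorem \ref{thm:exact} is polynomial for $\pi_1\ge\exp(-O(\sqrt{\log n}))$, and it is $n^{O(\log n)}$ in general. For $a>1$, polynomial time would contradict the planted clique conjecture at the corresponding constant edge density.

\begin{proposition}\label{prop:hard}
Let $a>1$, $P=\mathrm{Bern}(p)$, and $Q=\mathrm{Bern}(q)$ with $0<q<p\le1$. Suppose a polynomial-time algorithm achieves exact or almost exact recovery. Then, along a sequence $N\to\infty$, a polynomial-time test detects a planted clique of size $N^{1/(1+a)+o(1)}$ in $G(N,q/p)$ with vanishing error.
\end{proposition}

Several ideas have precedents. Edge-to-vertex ratios such as $e^\star(T)/|T|$ govern the recovery of a subgraph of known shape planted in an Erd\H{o}s--R\'enyi graph \cite{LPRZ,Hul}. Variational problems for Poisson density profiles appear in the work of Falgas-Ravry and Sarkar \cite{FS} on islands in bootstrap percolation. The role of dimension two parallels the Imry--Ma argument \cite{IM}. Heuristically, a ball of radius $r$ gains a surplus of order $1/r$ per vertex from its boundary, and thinning the ball enough to cancel the surplus costs order $r^{d-2}$. (The planted clique model of \cite{ABLM}, which adds a clique to a random geometric graph, is different from ours.)

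We describe the algorithm in Section \ref{sec:algo} and analyze it in Section \ref{sec:ach}. Section \ref{sec:imp} proves the negative results. Section \ref{sec:drop}, which is purely analytic, proves Lemma \ref{lem:basic}, Theorem \ref{thm:dim}, and Corollary \ref{cor}.

\section{Exact Recovery Algorithm}\label{sec:algo}

As in \cite{HWX,GNW,GGNW,GG}, Phase I finds an approximate labeling and Phase II refines it by imitating the genie. Our Phase I does not propagate labels. It maximizes a penalized likelihood in a window around each block, and the result is used only near the center of the window.

Rescale space so that the visibility radius is $1$. Then $\cstar$ and $V\setminus\cstar$ are independent Poisson processes with intensity measures $Km$ and $e^\ell Km$. In Sections \ref{sec:algo}--\ref{sec:imp}, set
\[
\tau=\frac a{\kappa D},\qquad I=\max_{0\le t\le1}\{\kappa(1-\phi(t))-ta\}.
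\]
Note that $\ell=\tau DK+o(K)$, and that $I-1$ has the sign of $\kappa-\kg$. For $S\subseteq V$, let $e(S)$ be the number of visible pairs in $S$. For a function $F$ of one observation, let $F(S)$ be the sum of $F(Y_{uv})$ over these pairs.

The algorithm requires $\tau<1/2$. It uses a level $\tau_2\in(\tau,1/2)$, the midpoint $\tau_1=(\tau+\tau_2)/2$, large integers $M$ and $R$, and a small $\chi\le d^{-1/2}$ with $1/\chi\in\mathbb N$. Partition the torus into $\Theta(n/\log n)$ congruent cubes of side at most $1$, called \emph{blocks}. For a block with center $z$, let $\Lambda_j=z+[-j,j]^d$. Its \emph{window} is $\Lambda=\Lambda_R$, which we divide into cubic \emph{cells} of side $\chi$. Put $\Delta=1+2m(\Lambda)$.

\subsection{Phase I}

We use the truncated score $\psi=\max\{-M,\min\{L,M\}\}-e^{-M}$. It satisfies $\E_Qe^\psi\le1$, and $D_M:=\E_P\psi\to D$ as $M\to\infty$. We always take $M$ large enough that $\gamma:=(\tau_1D_M-\tau D)/2>0$. Phase I maximizes
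\[
\Phi(S)=\psi(S)-\tau_1D_MK|S|
\]
over the following list $\cL$ of subsets of $V\cap\Lambda$.

If $a>0$, then $\cL$ consists of all subsets of size at most $\Delta K$. If $a=0$, a shorter list suffices. Let $p_+=P(L>0)$ and $q_+=Q(L>0)<p_+$, and set
\[
\bar\ell=\max\{\log(1/\pi_1),\sqrt{\log n}\},\qquad k=\lceil6\bar\ell/(p_+-q_+)^2\rceil=o(K).
\]
A \emph{seed} is a set of $k$ vertices in one cell. It \emph{selects} another vertex $u$ of that cell if $L(Y_{uv})>0$ for at least $k(p_++q_+)/2$ of its members $v$. For every choice of at most one seed per cell, form the set of selected vertices. If this set has size at most $2\Delta K$, add all its subsets to $\cL$. In both cases, $\cL$ is closed under taking subsets.

\begin{proposition}\label{prop:phase1}
Given $\tau_2$, $M$, and $\epsilon>0$, one can choose $R$ and $\chi$ so that, with probability at least $1-n^{-\kappa J_d(\tau_2)+o(1)}$, every maximizer $\widehat S$ of $\Phi$ over $\cL$ satisfies $|(\widehat S\triangle\cstar)\cap\Lambda_2|\le\epsilon K$.
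\end{proposition}

\subsection{Phase II}

The genie places $u$ in the community when the sum of $L(Y_{uv})$ over visible $v\in\cstar$ exceeds $\ell$. Phase II applies this test with $\psi$ in place of $L$ and $\widehat S$ in place of $\cstar$.

\begin{algorithm}[h]
\caption{Exact recovery of a hidden community}\label{alg:full}
\begin{algorithmic}[1]
\For{each block $B$, with window $\Lambda$}
\State \textbf{Phase I:} Build $\cL$ and find $\widehat S\in\arg\max_{S\in\cL}\Phi(S)$.
\State \textbf{Phase II:} Set $\widehat C_B=\{u\in V\cap B:\sum_{v\in\widehat S,\,v\sim u}\psi(Y_{uv})>\ell\}$.
\State If $|\widehat C_B|>\Delta K$, replace $\widehat C_B$ by $\emptyset$.
\EndFor
\State \Return $\widehat C=\bigcup_B\widehat C_B$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:block}
Given $\tau_2\in(\tau,1/2)$ and $\zeta>0$, one can choose $M,R,\chi$ so that, for large $n$, every block satisfies $\bP(\widehat C_B\ne\cstar\cap B)\le n^{-\min\{I,\kappa J_d(\tau_2)\}+\zeta}$.
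\end{proposition}

With high probability, every window contains at most $\pi_1^{-1}\log^2n$ vertices. Each list can then be enumerated in time $\exp(O(\log^2n))$ if $a>0$, and in time $\exp(O(\bar\ell^{\,2}))$ if $a=0$. Counting an evaluation of $L$ as one step, this gives the running time in Theorem \ref{thm:exact}.

\section{Proof of Achievability}\label{sec:ach}

\subsection{Empirical profiles}

Fix a window and write $C_\Lambda=\cstar\cap\Lambda$. Since $\E e^{|C_\Lambda|-\Delta K}\le e^{-K}$, we have
\begin{equation}\label{eq:tail}
\bP(|C_\Lambda|>\Delta K)\le e^{-K},\qquad\E\big[|C_\Lambda|;\,|C_\Lambda|>\Delta K\big]\le\Delta Ke^{-K}.
\end{equation}
For $T\subseteq C_\Lambda$, let $f^\star$ and $g_T$ be constant on each cell $Z$, with $\int_Zf^\star=|\cstar\cap Z|/K$ and $\int_Zg_T=|T\cap Z|/K$. Outside $\Lambda$, set $f^\star=1$ and $g_T=0$. By Stirling's formula, uniformly over the possible values $f$ of $f^\star$ whose cell counts are $O(K)$,
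\begin{equation}\label{eq:stirling}
\bP(f^\star=f)=\exp(-K\cH(f)+O(\log K)).
\end{equation}
We also use the elementary inequality
\begin{equation}\label{eq:dual}
sx\le H(x)+e^s-1\qquad(x\ge0,\ s\in\R).
\end{equation}

\begin{lemma}\label{lem:disc}
Fix $R$ and $\eta>0$. For all sufficiently small $\chi$ and all large $n$, if $\cH(f^\star)\le2$ and $T\subseteq\cstar\cap\Lambda_{R-1}$, then $|e^\star(T)-K^2\cE(f^\star,g_T)|\le\eta K^2$.
\end{lemma}

\begin{proof}
By \eqref{eq:dual}, $\int_Ef^\star\le(2+(e^s-1)m(E))/s$ for every set $E$ and every $s>0$. Hence $\int_\Lambda f^\star$ is bounded, and $\int_Ef^\star\to0$ uniformly as $m(E)\to0$. We have
\[
e^\star(T)+\tfrac12|T|=\#\{(u,v)\in T\times C_\Lambda:|u-v|\le1\}-\tfrac12\#\{(u,v)\in T^2:|u-v|\le1\}.
\]
A pair of cells contributes equally to the right side and to $K^2\cE(f^\star,g_T)$, unless it contains pairs of points at distances both at most $1$ and greater than $1$. For a given first cell, all such second cells lie in a spherical shell of measure $O(\chi)$. The total discrepancy is thus at most $K^2\int_\Lambda f^\star$ times the largest integral of $f^\star$ over such a shell. This is at most $\eta K^2/2$ for small $\chi$. Finally, $|T|=O(K)$.
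\end{proof}

\begin{lemma}\label{lem:events}
Fix $M,R,\chi$, and $\eta\in(0,1)$. With probability at least $1-n^{-\kappa J_d(\tau_2)+o(1)}$, the following hold.
\begin{enumerate}
\item[(a)] $|C_\Lambda|\le\Delta K$ and $\cH(f^\star)<J_d(\tau_2)$.
\item[(b)] $|\psi(S)-D_Me(S)|\le\eta D_MK^2$ for all $S\subseteq C_\Lambda$.
\item[(c)] $\Phi(S\cup U)\le\Phi(S)+\Delta K-\gamma K|U|$ for all $S\subseteq C_\Lambda$ and $U\subseteq(V\cap\Lambda)\setminus\cstar$.
\item[(d)] $\cL$ contains a set $C_0\subseteq C_\Lambda$ with $|C_\Lambda\setminus C_0|\le\eta K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $J_d\le1$, we may discard events of probability $O(e^{-K})$. There are $n^{o(1)}$ vectors of cell counts with sum at most $\Delta K$, so (a) follows from \eqref{eq:tail} and \eqref{eq:stirling}. Given $|C_\Lambda|\le\Delta K$, Hoeffding's inequality and a union bound show that (b) fails with probability at most $2^{\Delta K}e^{-\Omega(K^2)}$.

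Every observation in $\psi(S\cup U)-\psi(S)$ has law $Q$. As $\E_Qe^\psi\le1$,
\[
\E\sum_{S,U}e^{\psi(S\cup U)-\psi(S)-\ell|U|}\le\E\,2^{|C_\Lambda|}\cdot\E(1+e^{-\ell})^{|(V\cap\Lambda)\setminus\cstar|}=e^{2Km(\Lambda)}.
\]
By Markov's inequality, all terms of the sum are at most $e^{\Delta K}$ with probability at least $1-e^{-K}$. This gives (c), because $\tau_1D_MK-\ell\ge\gamma K$ for large $n$.

If $a>0$, then (d) follows from (a). If $a=0$, condition on $(V,\cstar)$ and fix a seed inside $\cstar$ in every cell that contains at least $k$ members. Call another vertex of such a cell \emph{wrong} if it is an unselected member or a selected nonmember. These events are conditionally independent, and each has probability at most $e^{-3\bar\ell}$ by Hoeffding's inequality. For $j=\lceil\eta K/2\rceil$, the probability of $j$ or more wrong vertices is at most
\[
\E\binom{|V\cap\Lambda|}{j}e^{-3\bar\ell j}\le\big(Km(\Lambda)\pi_1^{-1}e^{-3\bar\ell}\big)^j\le e^{-j\sqrt{\log n}}.
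\]
Otherwise, at most $2\Delta K$ vertices are selected, and they include all but $\eta K/2+O(k)\le\eta K$ vertices of $C_\Lambda$. Let $C_0$ be the set of selected members.
\end{proof}

\subsection{Proof of Proposition \ref{prop:phase1}}

The maximizer may miss many members near the boundary of the window. We show that, in the absence of droplets, this loss decays geometrically toward the center. The argument resembles the hole-filling technique of elliptic regularity \cite{Widman}.

\begin{proof}
We choose $R$ and $\eta$ below, and then $\chi$ by Lemma \ref{lem:disc}. Assume (a)--(d) of Lemma \ref{lem:events}. By (a), no profile $(f^\star,g_T)$ is a $\tau_2$-droplet. Lemma \ref{lem:disc} then gives
\begin{equation}\label{eq:nodrop}
e^\star(T)\ge\tau_2K|T|-\eta K^2\qquad\text{for all }T\subseteq\cstar\cap\Lambda_{R-1}.
\end{equation}
The cells meeting a unit ball lie in a cube of side $4$. By (a) and \eqref{eq:dual} with $s=1$, each vertex therefore sees at most $\Delta_0K$ vertices of $C_\Lambda$, where $\Delta_0=1+2\cdot4^d/\nu_d$ does not depend on $R$.

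Write $A=\widehat S\cap\cstar$ and $U=\widehat S\setminus\cstar$. Since $A\in\cL$, we have $\Phi(\widehat S)\ge\Phi(A)$, and (c) gives $|U|\le\Delta/\gamma$.

Let $\Psi(S)=e(S)-\tau_1K|S|$. For $S\subseteq C_\Lambda$, the set $S\cap C_0$ lies in $\cL$, so (c) gives $\Phi(S\cap C_0)\le\Phi(\widehat S)\le\Phi(A)+\Delta K$. Using (d) and then (b), we obtain for large $n$ that
\begin{equation}\label{eq:nearmax}
\Psi(S)\le\Psi(S\cap C_0)+\Delta_0\eta K^2\le\Psi(A)+(3+\Delta_0)\eta K^2.
\end{equation}
Let $T_j=(\cstar\setminus A)\cap\Lambda_j$. For $j\le R-1$, a pair counted by $e^\star(T_j)$ either lies in $A\cup T_j$ or has an endpoint in $T_{j+1}\setminus T_j$. Hence \eqref{eq:nodrop} yields
\[
\Psi(A\cup T_j)-\Psi(A)\ge(\tau_2-\tau_1)K|T_j|-\eta K^2-\Delta_0K(|T_{j+1}|-|T_j|).
\]
Comparing with \eqref{eq:nearmax} gives $|T_{j+1}|\ge(1+c)|T_j|-5\eta K$, where $c=(\tau_2-\tau_1)/\Delta_0$. Iterating from $j=2$ to $R-1$,
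\[
|T_2|\le5\eta K/c+(1+c)^{-(R-2)}\Delta K.
\]
Since $\Delta=O(R^d)$, we can take $R$ large and $\eta$ small so that $|T_2|\le\epsilon K/2$. Together with $|U|=O(1)$, this proves the proposition.
\end{proof}

\subsection{Refinement}

\begin{proof}[Proof of Proposition \ref{prop:block}]
Let $X_u=\sum_{v\in\cstar,\,v\sim u}\psi(Y_{uv})$ and $\delta=(M+1)\epsilon$. Call $u$ \emph{ambiguous} if $u\in\cstar$ and $X_u\le\ell+\delta K$, or if $u\notin\cstar$ and $X_u\ge\ell-\delta K$. Every vertex visible from $B$ lies in $\Lambda_2$. On the event of Proposition \ref{prop:phase1}, the Phase II statistic of each $u\in V\cap B$ is therefore within $\delta K$ of $X_u$. If in addition $|C_\Lambda|\le\Delta K$ and $B$ has no ambiguous vertex, then $\widehat C_B=\cstar\cap B$.

Fix $t\in(0,1)$ with $\kappa(1-\phi(t))-ta>I-\zeta/4$. By the Mecke formula and the Chernoff bound for compound Poisson sums, the expected number of ambiguous vertices in $B$ is at most
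\[
Km(B)\,e^{t\ell+\delta K}\Big(e^{-K(1-\E_Pe^{-t\psi})}+e^{-K(1-\E_Qe^{(1-t)\psi})}\Big).
\]
Both expectations in the exponents tend to $\phi(t)$ as $M\to\infty$, by dominated convergence. Choose $M$ large and then $\epsilon$ small, so that the bound is at most $n^{-I+\zeta/2}$ for large $n$. Then choose $R$ and $\chi$ by Proposition \ref{prop:phase1}.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:exact}(a) and \ref{thm:almost}(a)]
Let $\kappa>\kappa_c$, so that $I>1$. If $a>0$, choose $\kappa'\in(\kd,\kappa)$ and put $\tau_2=a/(\kappa'D)$. By Lemma \ref{lem:basic}, $\tau<\tau_2<1/2$ and $\kappa J_d(\tau_2)>1$. If $a=0$, then $\kappa>1$, and the same inequalities hold for small $\tau_2>0$. Proposition \ref{prop:block} and a union bound over blocks give exact recovery.

Now assume only that $\kappa>\kb$, and take any $\tau_2\in(\tau,1/2)$. Then $J_d(\tau_2)\ge H(2\tau_2)>0$. Also $I>0$, since the function defining $I$ has slope $\kappa D-a>0$ at $t=0$. Each block is thus labeled incorrectly with probability at most $n^{-c}$, for some $c>0$. A block contains at most $\Delta K+|C_\Lambda|$ errors. By \eqref{eq:tail}, $\E|\widehat C\triangle\cstar|=O(n^{1-c}+n^{1-\kappa})=o(n)$.
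\end{proof}

\section{Proof of Impossibility}\label{sec:imp}

The posterior probability that $\cstar=S$ is $\Pi(S)\propto\exp(L(S)-\ell|S|)$.

\subsection{Proof of Theorem \ref{thm:exact}(b)}

Call a window \emph{unstable} if some $S\ne\cstar$ satisfies $S\triangle\cstar\subseteq\Lambda_{R-1}$ and $\Pi(S)\ge\Pi(\cstar)$. This event depends only on the vertices, labels, and observations inside the window.

\begin{lemma}\label{lem:genie}
For $R=2$, a window is unstable with probability at least $n^{-I-o(1)}$.
\end{lemma}

\begin{proof}
Now let $X_u=\sum_{v\in\cstar,\,v\sim u}L(Y_{uv})$. Let $N_1$ count the members in $\Lambda_1$ with $X_u\le\ell$, and let $N_2$ count the nonmembers in $\Lambda_1$ with $X_u>\ell$. The window is unstable if $N_1+N_2>0$. Let $X$ be a sum of $\mathrm{Poisson}(K)$ independent copies of $L$ under $P$. The Mecke formula and a change of measure from $Q$ to $P$ give
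\[
\E(N_1+N_2)=Km(\Lambda_1)\,\E\min\{1,e^{\ell-X}\}.
\]
Let $t$ attain the maximum defining $I$, and let $\E_t$ refer to the law tilted by $e^{-tX}$. Then
\[
\E\min\{1,e^{\ell-X}\}=e^{t\ell-K(1-\phi(t))}\,\E_t\exp\big(-t(\ell-X)_+-(1-t)(X-\ell)_+\big).
\]
Put $x_t=\kappa\E_P[Le^{-tL}]$. Optimality of $t$ gives $x_t=a$ if $0<t<1$, $x_t\le a$ if $t=0$, and $x_t\ge a$ if $t=1$. In each case $x_t$ is finite, and $X/\log n\to x_t$ in probability under the tilted law. The last exponent in the display is therefore $o(\log n)$ in probability. It follows that $\E(N_1+N_2)\ge n^{-I-o(1)}$.

By \eqref{eq:tail}, $\E N_1\le\Delta K(\bP(N_1>0)+n^{-\kappa})$, and $I<\kappa$ because $\phi>0$. Given $\cstar$, the variable $N_2$ is Poisson. Its mean is at most $Km(\Lambda_1)$, since $\E_Qe^L=1$ implies that a nonmember has $X_u>\ell$ with probability at most $e^{-\ell}$. Using $1-e^{-x}\ge x/(1+x)$, we get $\E N_2\le(1+Km(\Lambda_1))\bP(N_2>0)$. The lemma follows.
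\end{proof}

\begin{lemma}\label{lem:droplet}
If $a>0$ and $\kappa J_d(\tau)<1$, then for some $R$ and $c>0$, a window is unstable with probability at least $n^{-1+c}$ for large $n$.
\end{lemma}

\begin{proof}
Choose a $\tau$-droplet $(f,g)$ with $\cH(f)<\min\{1/\kappa,2\}$, and $\eta>0$ with $\cE(f,g)<\tau\int g-4\eta$. Take $R$ so that $g$ and $f-1$ are supported in $\Lambda_{R-1}$. Replace $f$ and $g$ by their cell averages $\bar f$ and $\bar g$. Jensen's inequality gives $\cH(\bar f)\le\cH(f)$. For small $\chi$, Lemma \ref{lem:disc} applies, and $L^1$ convergence of the averages gives $\cE(\bar f,\bar g)<\tau\int\bar g-3\eta$.

By \eqref{eq:stirling}, with probability $n^{-\kappa\cH(\bar f)+o(1)}$ each cell $Z$ contains exactly $\lceil K\int_Z\bar f\rceil$ members. On this event, form $T$ by taking $\lfloor K\int_Z\bar g\rfloor$ members from each cell, by a rule that uses only their locations. Then $(f^\star,g_T)\to(\bar f,\bar g)$ uniformly, so Lemma \ref{lem:disc} gives $e^\star(T)\le\tau K|T|-\eta K^2$ for large $n$. By the weak law of large numbers, with conditional probability $1-o(1)$,
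\[
L(\cstar)-L(\cstar\setminus T)\le De^\star(T)+\eta DK^2/2<\ell|T|.
\]
In that case $\Pi(\cstar\setminus T)>\Pi(\cstar)$.
\end{proof}

Let $\kappa<\kappa_c$. If $\kappa<\kg$, then $I<1$ and we use Lemma \ref{lem:genie}. Otherwise $\kg\le\kappa<\kd$, which forces $a>0$. For $\kappa'\in(\kappa,\kd)$, we then have $J_d(\tau)\le J_d(a/(\kappa'D))\le1/\kappa'$, and we use Lemma \ref{lem:droplet}.

The torus contains $\Theta(n/\log n)$ disjoint windows, and they are independent. In both cases, the number of unstable ones tends to infinity in probability. Each supplies a different set with posterior probability at least $\Pi(\cstar)$, so $\Pi(\cstar)\to0$ in probability. Finally, every estimator satisfies $\bP(\widehat C=\cstar)\le\epsilon+\bP(\Pi(\cstar)>\epsilon)$ for all $\epsilon>0$. \qed

\subsection{Proof of Theorem \ref{thm:almost}(b)}

We use the planting argument \cite{AC}, which was applied to planted subgraphs in \cite{MNSSZ}. We first claim that, with high probability,
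\begin{equation}\label{eq:bulk}
L(S)\le\tfrac12DK|S|+o(n\log n)\qquad\text{for all }S\subseteq\cstar.
\end{equation}
Let $\deg(v)$ count the members visible to $v$. Then $2e(S)\le K|S|+\sum_{v\in\cstar}|\deg(v)-K|$, and the last sum has mean $O(n\sqrt K)$. In particular, $|\cstar|=O(n)$ and $e(\cstar)=O(n\log n)$ with high probability. Define $\psi$ with $M=(\log n)^{1/4}$, so that $L\le\psi+e^{-M}+(L-M)_+$. The last two terms, summed over all visible pairs in $\cstar$, have mean $o(n\log n)$. For fixed $\delta>0$, Hoeffding's inequality shows that $\psi(S)>D_Me(S)+\delta n\log n$ has conditional probability $\exp(-\Omega(n\sqrt{\log n}))$. A union bound over the $2^{O(n)}$ sets $S$ proves \eqref{eq:bulk}.

Fix $\epsilon>0$. Let $\mathcal G$ be the event that $|\cstar|\le2\E|\cstar|$ and that $L(S)-\ell|S|\le-cn\log n$ for all $S\subseteq\cstar$ with $|S|\ge\epsilon n$. Since $\kappa D<2a$, we have $\bP(\mathcal G)\to1$ for some $c>0$. Let
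\[
\cZ=\sum_{S\subseteq V}\pi_1^{|S|}\pi_2^{|V\setminus S|}e^{L(S)},
\]
and let $\cZ'$ be the part of this sum with $|S\cap\cstar|\ge\epsilon n$. Given $V$, the variable $\cZ$ is the likelihood ratio against the model in which all observations have law $Q$. Hence $\bP(\cZ\le1/n)\le1/n$. Given $V$, $\cstar$, and the observations inside $\cstar$, the mean of $e^{L(S)}$ is $e^{L(S\cap\cstar)}$. The sets with $S\cap\cstar=A$ have total prior weight at most $\pi_1^{|A|}\le e^{-\ell|A|}$. Therefore $\E[\cZ';\mathcal G]\le2^{O(n)}e^{-cn\log n}$, and $\cZ'/\cZ\to0$ in probability.

Let $\rho_v$ be the posterior probability that $v\in\cstar$. Then
\[
\E\sum_v\rho_v^2=\E\sum_S\Pi(S)|S\cap\cstar|\le\epsilon n+\E\big[|\cstar|\cZ'/\cZ\big]=\epsilon n+o(n).
\]
Every estimator makes at least $\E\sum_v\min\{\rho_v,1-\rho_v\}\ge\E|\cstar|-\E\sum_v\rho_v^2$ errors in expectation. Since $\epsilon$ is arbitrary, the result follows. \qed

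\subsection{Proof of Proposition \ref{prop:hard}}

Let $k=\lceil\pi_1\lambda n\log n\rceil$ and $N=k+\lceil\pi_2\lambda n\log n\rceil$. Given a graph on $N$ vertices, keep each vertex with probability $1/\log n$ and each edge with probability $p$. Give the retained vertices independent uniform locations, and reveal only the visible pairs.

Suppose the input is $G(N,q/p)$ with a planted $k$-clique. The bound $d_{\mathrm{TV}}(\mathrm{Bin}(j,x),\mathrm{Poisson}(jx))\le x$ of \cite{BH} shows that the output, jointly with the retained part of the clique, is within total variation distance $o(1)$ of our model. With high probability, the recovery algorithm then returns at least $\pi_1\lambda n/2$ vertices that span edge density at least $(1+q/p)/2$ in the input graph. By Hoeffding's inequality and a union bound, $G(N,q/p)$ contains no such set with high probability. Checking the returned set gives the test. \qed

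\section{The Droplet Rate}\label{sec:drop}

\subsection{Elementary bounds and low dimensions}

\begin{proof}[Proof of Lemma \ref{lem:basic}, and of Theorem \ref{thm:dim} for $d\le2$]
By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\cH(f)\ge H(Wf(x))\qquad\text{for every }x.
\end{equation}
Let $0<\tau\le1/2$. Since $\cE(f,g)\ge\frac12\int g\,Wf$, a $\tau$-droplet has $Wf(x)<2\tau$ for some $x$. Thus $J_d(\tau)\ge H(2\tau)$. For $0<\tau'<\tau$, let $f=\tau'$ on $\bB_{1+\delta}$ and $f=1$ elsewhere, and let $g=f\mathbf 1_{\bB_\delta}$. This is a $\tau$-droplet of cost $(1+\delta)^dH(\tau')$, so $J_d(\tau)\le H(\tau)\le1$. Monotonicity follows from the definition.

Next, let $f=g=y>0$ on $\bB_r$, with $f=1$ and $g=0$ elsewhere. Writing $b=b_d(r)=r^{-d}\int_{\bB_r}W\mathbf 1_{\bB_r}$, we have
\[
\cE(f,g)=(1-b+yb/2)\int g,\qquad\cH(f)=r^dH(y).
\]
Taking $y=1$ and $r\to\infty$ shows that $J_d(\tau)=0$ for $\tau>1/2$. The factor $1-b+yb/2$ is below $1/2$ whenever $y<1-(1-b)/b$. Therefore, as $r\to\infty$,
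\[
\lim_{\tau\uparrow1/2}J_d(\tau)\le r^dH\Big(1-\frac{1-b}b\Big)=(1+o(1))\frac{r^d(1-b)^2}2.
\]
Now $1-b$ is the average, over $z\in\bB_1$, of the fraction of $\bB_r$ lying outside $z+\bB_r$. This fraction is at most $|z|/(2r)$ for $d=1$ and at most $2|z|/(\pi r)$ for $d=2$. Hence $1-b_1(r)\le1/(4r)$ and $1-b_2(r)\le4/(3\pi r)$, which give the two claims.
\end{proof}

\subsection{Dimensions three and higher}

We must rule out cheaper droplets of every size and shape. The first lemma compares an arbitrary shape in any dimension $d\ge3$ with a ball in $\R^3$.

\begin{lemma}\label{lem:riesz}
Let $d\ge3$, and let $g:\R^d\to[0,1]$ have bounded support and $\int g=r^3$. Let $p=W\mathbf 1_{\bB_r}$, computed in $\R^3$. If $\Gamma:[0,\infty)\to[0,\infty)$ is convex and $\Gamma(0)=0$, then $\int_{\R^d}\Gamma(Wg)\le\int_{\R^3}\Gamma(p)$.
\end{lemma}

\begin{proof}
Let $\mathcal T(f_1,f_2,f_3)=\iint f_1(x)f_2(y)f_3(x-y)$. Let $\mathcal I(v_1,v_2,v_3)$ be its value on the indicators of centered balls in $\R^3$ with measures $v_1,v_2,v_3$. By dilation, $\mathcal I$ is the same for every multiple of Lebesgue measure. We claim that all $f_i:\R^d\to[0,1]$ with bounded support satisfy
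\begin{equation}\label{eq:riesz}
\mathcal T(f_1,f_2,f_3)\le\mathcal I\big(\textstyle\int f_1,\int f_2,\int f_3\big).
\end{equation}
For $d=3$, the Riesz rearrangement inequality \cite[Theorem 3.7]{LL} says that $\mathcal T$ does not decrease when each $f_i$ is replaced by its symmetric decreasing rearrangement. A convolution of symmetric decreasing functions is symmetric decreasing. We may therefore replace each function in turn by the indicator of a centered ball with the same integral, which proves \eqref{eq:riesz}.

For $d>3$, we may assume by $L^1$ approximation that the $f_i$ are continuous. Fix $\delta>0$ and, for $x\in\R^3$, define
\[
\widetilde f_i(x)=\sum_{k\in\mathbb Z^{d-3}}f_i(x-\iota(k),\delta k),\qquad\iota(k)=\Big(\sum_{j=1}^{d-3}A^jk_j,\,0,\,0\Big).
\]
For large $A$, the finitely many nonzero summands have disjoint supports, so $0\le\widetilde f_i\le1$. Give $\R^3$ the measure $\delta^{d-3}\mathrm{Leb}/\nu_d$. Then $\int\widetilde f_i$ is a Riemann sum for $\int f_i$. Since $\iota$ is additive, $\mathcal T(\widetilde f_1,\widetilde f_2,\widetilde f_3)$ is at least the corresponding Riemann sum for $\mathcal T(f_1,f_2,f_3)$. Applying the case $d=3$ and letting $\delta\to0$ proves \eqref{eq:riesz}.

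For $c\ge0$, apply \eqref{eq:riesz} to $\mathbf 1_{\{Wg>c\}}$, $g$, and $\mathbf 1_{\bB_1}$. If $\bB'\subset\R^3$ is the centered ball with the same measure as $\{Wg>c\}$, we obtain $\int(Wg-c)_+\le\int_{\bB'}(p-c)\le\int(p-c)_+$. Finally, $\Gamma$ is a nonnegative mixture of the functions $(\cdot-c)_+$.
\end{proof}

The second lemma is an explicit inequality for balls in $\R^3$. We prove it in Section \ref{sec:ball}.

\begin{lemma}\label{lem:ball}
In $\R^3$, let $p=W\mathbf 1_{\bB_r}$, and let $p_0$ be its value on $\partial\bB_r$. Put
\[
b=b_3(r),\qquad w=r^{-3}\min\{p,(p+p_0)/2\},\qquad\beta=\int w^2.
\]
Then $H(\tau+b/2)\ge\beta H(\tau)$ for all $r>0$ and $\tau\in[0,1/2]$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:dim} for $d\ge3$]
Let $0<\tau\le1/2$, and suppose that some $\tau$-droplet has $\cH(f)<H(\tau)$.

We first reduce to $f\le1$. Put $v=f-g$, and write
\[
F(g,v)=\cE(f,g)-\tau\int g=\int g\,(\tfrac12Wg+Wv-\tau).
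\]
Let $f'=\min\{f,1\}$, $v'=\min\{v,1\}$, and $g'=f'-v'$, so that $0\le g'\le g$. Since $\cH(f')\le\cH(f)<H(\tau)$, inequality \eqref{eq:jensen} gives $Wf'>\tau$ everywhere. Hence
\[
0>F(g,v)\ge F(g,v')=F(g',v')+\int(g-g')\big(Wf'-\tau+\tfrac12W(g-g')\big)\ge F(g',v').
\]
So $(f',g')$ is also a $\tau$-droplet, and we may assume that $f\le1$.

Let $h=1-f$ and $r^3=\int g$, and use the notation of Lemma \ref{lem:ball}. We have $g,h\ge0$ and $g+h\le1$, and the droplet condition reads
\begin{equation}\label{eq:dropcond}
(1-\tau)r^3<\int(h+g/2)\,Wg.
\end{equation}
For $\sigma>0$ and $q\ge0$, define
\[
\Gamma(q)=\max_{x,y\ge0,\ x+y\le1}\big\{q(x+y/2)-p_0y/2-H(1-x)/\sigma\big\}.
\]
This function is convex and nonnegative, and $\Gamma(0)=0$. The optimal $y$ is $0$ if $q\le p_0$ and $1-x$ otherwise. Maximizing over $x$ then gives
\[
\Gamma(q)=\tfrac12(q-p_0)_++G\big(\min\{q,(q+p_0)/2\}\big),\qquad G(q)=q-(1-e^{-\sigma q})/\sigma.
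\]
Since $p$ is radially nonincreasing, $\int(p-p_0)_+=(b-p_0)r^3$. By \eqref{eq:dropcond}, the definition of $\Gamma$, and Lemma \ref{lem:riesz},
\[
(1-\tau)r^3<\int\Gamma(Wg)+\frac{p_0r^3}2+\frac{\cH(f)}\sigma\le\frac{br^3}2+\int G(r^3w)+\frac{\cH(f)}\sigma.
\]
With $s=\sigma r^3$, this becomes
\[
\cH(f)>s(1-\tau-b/2)-\int w\,\xi(w),\qquad\text{where }\xi(x)=\int_0^s(1-e^{-zx})\,dz.
\]
The function $\xi$ is concave with $\xi(0)=0$, and $\int w\le1$. Jensen's inequality for the subprobability measure $w\,dm$ gives $\int w\,\xi(w)\le\xi(\beta)=s-(1-e^{-s\beta})/\beta$. Choose $s>0$ with $e^{-s\beta}=\tau+b/2$. Then
\[
\cH(f)>\frac{1-e^{-s\beta}}\beta-s(\tau+b/2)=\frac{H(\tau+b/2)}\beta\ge H(\tau)
\]
by Lemma \ref{lem:ball}, a contradiction. Thus $J_d\ge H$ on $[0,1/2]$, and Lemma \ref{lem:basic} gives equality.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $d\ge3$, $\kappa>\max\{\kg,\kb\}$, and $\tau=a/(\kappa D)$. Jensen's inequality gives $\phi(t)\ge e^{-tD}$. By \eqref{eq:dual} with $s=-tD$, we get $1<I\le\kappa H(\tau)=\kappa J_d(\tau)$. Hence $\kb\le\kd\le\max\{\kg,\kb\}$, which proves the first claim. In the other two cases, $\kb\ge\kg$ forces $a>0$. Theorem \ref{thm:dim} gives $\lim_{\kappa\downarrow\kb}\kappa J_d(a/(\kappa D))<1$, so $\kd>\kb\ge\kg$.
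\end{proof}

\subsection{Proof of Lemma \ref{lem:ball}}\label{sec:ball}

Since $w\le1$ and $\int w\le1$, we have $0<\beta\le1$. It suffices to prove
\[
\text{(i) }H\big(\tfrac{1+b}2\big)\ge\beta H\big(\tfrac12\big),\qquad\text{(ii) }H\big(\tfrac b2\big)\ge\beta,\qquad\text{(iii) }\tfrac{1+b}2\le2^{-\beta}.
\]
Indeed, the derivative of $H(\tau+b/2)-\beta H(\tau)$ has the sign of the convex function $\tau+b/2-\tau^\beta$. That function is positive at $0$ and, by (iii), nonpositive at $1/2$. So $H(\tau+b/2)-\beta H(\tau)$ first increases and then decreases on $[0,1/2]$. It is nonnegative at both endpoints by (i) and (ii). Below we use $H(1/2)=0.153426\ldots$

Two balls of radius $r$ with centers at distance $\rho\le2r$ meet in measure $\alpha_r(\rho)=r^3-\frac34r^2\rho+\frac1{16}\rho^3$; set $\alpha_r(\rho)=0$ for $\rho>2r$. Viewing $\alpha_r$ as a radial function, we have $\int_{\bB_r}p=\int_{\bB_1}\alpha_r$ and $\int p^2=\int\alpha_r\alpha_1$. With $y=1/r$ and $\omega(z)=1-\frac{27}{35}z+\frac2{21}z^3$, integration gives
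\[
r^{-6}\int p^2=\begin{cases}\omega(r),&r\le1,\\ y^3\omega(y),&r\ge1.\end{cases}
\]

\paragraph{Case 1: $r\le1/2$.} Here $p=r^3$ on $\bB_r$, so $b=r^3$ and $\beta=\omega(r)\le1-0.74r$. By convexity,
\[
H\big(\tfrac{1+b}2\big)\ge H\big(\tfrac12\big)-\tfrac{r^3}2\log2\ge(1-0.57r)H\big(\tfrac12\big),
\]
which gives (i). The function $\frac{r^2}2\log(2e/r^3)$ increases on $(0,1/2]$ and stays below $0.48$. Thus $H(b/2)\ge1-0.48r$, which gives (ii). Finally, $2^{1-\beta}\ge1+0.74r\log2\ge1+r^3$ gives (iii).

\paragraph{Formulas for $r\ge1/2$.} At distance $\rho\in[r,r+1]$ from the origin, the formula for the volume of a lens gives
\[
p=\frac{(r+1-\rho)^2\big(\rho^2+2\rho(r+1)-3(r-1)^2\big)}{16\rho}.
\]
From this and the formula for $\alpha_r$,
\[
p_0=\tfrac12-\tfrac3{16}y,\qquad\int_{\R^3\setminus\bB_r}p^2=\tfrac{99}{560}r^2-\tfrac{27}{256}r+\tfrac{11}{672},\qquad x:=\tfrac{1-b}2=\tfrac9{32}y-\tfrac1{64}y^3\le\tfrac7{16}.
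\]
Since $r^6\beta=\frac14\int p^2+\frac34\int_{\R^3\setminus\bB_r}p^2+\frac14r^3p_0(2b+p_0)$, we obtain
\[
\beta=\tfrac14r^{-6}\int p^2+\vartheta(y),\qquad\vartheta(y)=\tfrac5{16}y^3-\tfrac{333}{2240}y^4-\tfrac9{512}y^5+\tfrac9{448}y^6-\tfrac3{1024}y^7.
\]
In Cases 2 and 3, we prove (i) together with
\begin{equation}\label{eq:beta}
\beta\le3.58\,x^2.
\end{equation}
This bound implies (ii) and (iii). For (ii), Taylor's theorem gives
\[
x^{-2}H(\tfrac12-x)\ge H(\tfrac12)x^{-2}+x^{-1}\log2+1+\tfrac23x.
\]
The right side decreases on $(0,7/16]$ and exceeds $3.67$ at $7/16$. For (iii), we have $3.58x^2\log2\le x+x^2/2\le-\log(1-x)$ for $x\le7/16$. To prove (i), we use $H(1-x)\ge x^2/2+x^3/6+x^4/12$.

\paragraph{Case 2: $r\ge1$.} Here $0<y\le1$ and
\[
\beta/y^2=\tfrac9{16}y+y^2\big(-\tfrac{153}{448}-\tfrac9{512}y+\tfrac{59}{1344}y^2-\tfrac3{1024}y^3\big).
\]
The expression in parentheses is convex on $[0,1]$ and is below $-0.318$ at both endpoints. Thus $\beta/y^2\le\frac9{16}y-0.318y^2<1/4$. Since $x\ge17y/64$, this proves \eqref{eq:beta}. Moreover,
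\[
H(1-x)/y^2\ge\big(\tfrac9{32}-\tfrac1{64}y^2\big)^2\big(\tfrac12+\tfrac{17}{384}y\big).
\]
The right side is log-concave on $[0,1]$ and exceeds $0.0384>H(1/2)/4$ at both endpoints. This proves (i).

\paragraph{Case 3: $1/2\le r\le1$.} Write $y=1+t$ with $t\in[0,1]$. The function $\omega(1/y)/4$ is concave for $y\ge1$, and its tangent at $y=5/4$ gives $\omega(1/y)/4\le0.085+0.095t$. The coefficients of $1,t,\dots,t^7$ in the polynomial $3.58x^2-\vartheta(1+t)$ are, to within $10^{-5}$,
\[
0.08917,\quad0.09076,\quad-0.00207,\quad0.05030,\quad0.01940,\quad-0.03619,\quad0.00129,\quad0.00293.
\]
On $[0,1]$, this polynomial is therefore at least $0.089+0.09t-0.003t^2+0.03t^3$. Hence
\[
3.58x^2-\beta\ge0.004-0.005t-0.003t^2+0.03t^3>0,
\]
because the first three terms have positive sum for $t\le1/2$, and the last three for $t\ge1/2$. This proves \eqref{eq:beta}. Finally, $x\ge17/64$ gives $H(1-x)\ge0.55x^2\ge3.58x^2H(1/2)$, which proves (i). \qed

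\section{Conclusion}

We have determined the exact and almost exact recovery thresholds for a hidden community of any polynomial size in the GHCM. For $d\ge3$, the exact recovery threshold is the explicit quantity $\max\{\kg,\kb\}$. For $d\le2$, droplets can raise it, and our characterization is variational. We do not have a closed form for $J_1$ or $J_2$.

The computational picture is incomplete. Polynomial time suffices for $\pi_1\ge\exp(-O(\sqrt{\log n}))$, and PDS is as hard as planted clique for $a>1$. We expect hardness for every $a>0$, since each window then contains only $O(\log n)$ members among polynomially many vertices. The masking reduction of Proposition \ref{prop:hard} does not reach $a\le1$. It would also be interesting to know whether dimension two remains critical for the distance-dependent observations of \cite{GJ,HOS}.

\begin{thebibliography}{99}

\bibitem{ABS} E. Abbe, F. Baccelli, and A. Sankararaman. Community detection on Euclidean random graphs. \emph{Information and Inference}, 10(1):109--160, 2021.

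\bibitem{AC} D. Achlioptas and A. Coja-Oghlan. Algorithmic barriers from phase transitions. In \emph{Symposium on Foundations of Computer Science (FOCS)}, 2008.

\bibitem{ABLM} K. Avrachenkov, A. Bobu, N. Litvak, and R. Michielan. Planted clique recovery in random geometric graphs. arXiv:2510.12365, 2025.

\bibitem{AKL} K. Avrachenkov, B. R. Vinay Kumar, and L. Leskel\"a. Community detection on block models with geometric kernels. arXiv:2403.02802, 2024.

\bibitem{BH} A. D. Barbour and P. Hall. On the rate of Poisson convergence. \emph{Mathematical Proceedings of the Cambridge Philosophical Society}, 95:473--480, 1984.

\bibitem{FS} V. Falgas-Ravry and A. Sarkar. Bootstrap percolation in random geometric graphs. arXiv:2110.12166, 2021.

\bibitem{GG} J. Gaudio and C. K. Guan. Sharp exact recovery threshold for two-community Euclidean random graphs. arXiv:2501.14830, 2025.

\bibitem{GGNW} J. Gaudio, C. Guan, X. Niu, and E. Wei. Exact label recovery in Euclidean random graphs. arXiv:2407.11163, 2024.

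\bibitem{GJ} J. Gaudio and A. Jin. Exact recovery in the Geometric Hidden Community Model. arXiv:2601.17591, 2026.

\bibitem{GNW} J. Gaudio, X. Niu, and E. Wei. Exact community recovery in the Geometric SBM. In \emph{Symposium on Discrete Algorithms (SODA)}, 2024.

\bibitem{HWX} B. Hajek, Y. Wu, and J. Xu. Information limits for recovering a hidden community. \emph{IEEE Transactions on Information Theory}, 63(8):4729--4745, 2017.

\bibitem{HOS} M. Hoeneveld, M. Otto, and R. Sala. Discretization-free exact recovery in geometric community detection. arXiv:2609.01635, 2026.

\bibitem{Hul} W. Huleihel. Recovery of planted subgraphs. arXiv:2607.00897, 2026.

\bibitem{IM} Y. Imry and S.-K. Ma. Random-field instability of the ordered state of continuous symmetry. \emph{Physical Review Letters}, 35:1399--1401, 1975.

\bibitem{LPRZ} D. Lee, F. Pernice, A. Rajaraman, and I. Zadik. The fundamental limits of recovering planted subgraphs. In \emph{Conference on Learning Theory (COLT)}, 2025.

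\bibitem{LL} E. H. Lieb and M. Loss. \emph{Analysis}. American Mathematical Society, second edition, 2001.

\bibitem{MNSSZ} E. Mossel, J. Niles-Weed, Y. Sohn, N. Sun, and I. Zadik. Sharp thresholds in inference of planted subgraphs. In \emph{Conference on Learning Theory (COLT)}, 2023.

\bibitem{Widman} K.-O. Widman. H\"older continuity of solutions of elliptic systems. \emph{Manuscripta Mathematica}, 5:299--308, 1971.

\end{thebibliography}

\end{document}
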